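# On-line regression competitive with every rule in a measurable class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction of bounded labels under square loss, with no assumptions about the data. The algorithm must compete with each fixed rule of a benchmark class on each infinite data sequence, and constants may depend on both. For every Borel-parametrized class we characterize the attainable regret terms to within an additive constant. A regret term is attainable exactly when the Bayes predictor attains it under every discrete stochastic process. Equivalently, on each countable set of objects the class splits into countably many parts that admit the term uniformly. For rules bounded away from the ends of the label range we find the optimal regret exponent. It equals $p/(p+2)$ for $p\le2$ and $1-1/p$ for $p\ge2$, where $p$ is a dimension defined by infinite trees. For semialgebraic classes of such rules the optimal regret is bounded, logarithmic or linear. Finally, we characterize universal consistency and show that, up to null sets, the continuous rules form the largest translation-invariant class of Borel rules admitting it.

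## 1 Introduction

Non-parametric statistics asks two kinds of questions about a class of regression functions. In the minimax kind the hardest function may change with the sample size. In the other kind, exemplified by Stone's theorem [19], the function is fixed and the sample grows.

Vovk [21] brought the second kind of question to competitive on-line regression. His algorithms have regret $O(\sqrt N)$ against every rule, whatever its norm, in a reproducing kernel Hilbert space (RKHS) with a bounded kernel. He deduced that, for objects in a compact subset of $\mathbb R^m$, regret $o(N)$ is possible against every continuous rule, and he showed that it is impossible against step functions. He also argued that benchmark classes differ in their degree of universality. This leaves the general question: *against which classes can one compete in this sense, and at what rate?*

The minimax version of this question is now well understood [16, 11], but its answer does not transfer. A minimax lower bound uses a new rule and a new data sequence for each horizon. Already for the clipped linear functions of one variable the minimax regret is linear, while regret $O(\ln N)$ is attainable against every fixed rule.

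We answer the question for all measurable classes. The results are stated in §2 and proved in §§6–9.

- Theorem 1 decides whether a given regret term is attainable. It loses only an additive constant, so it applies to leading constants as well as to orders of growth.
- Theorem 2 expresses the optimal regret exponent through a combinatorial dimension.
- Theorem 3 shows that models built from arithmetic operations and comparisons have only three possible rates.
- Theorem 4 and its corollary show in what sense the continuity assumption of [21] is necessary.

In §3 we deduce that a rate available to a predictor who always knows the true distribution is also available without stochastic assumptions. Examples are given in §4, and the algorithm is summarized in §10.

Our proof combines the two techniques that [21] uses separately. Defensive forecasting produces a large family of strategies, and the Aggregating Algorithm merges the countably many that can be described in terms of the observed objects. An ordinal rank shows that one of these succeeds. The origins of these ideas, and the closest known results, are discussed in §5.

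## 2 Main results

The object space $\mathbf X$ is any non-empty set. We scale the labels to lie in $[-1,1]$.

> FOR $n=1,2,\dots$:
>
> - Reality shows an object $x_n\in\mathbf X$.
> - Predictor outputs $\mu_n\in[-1,1]$.
> - Reality reveals the label $y_n\in[-1,1]$.

A *play* is a finite or infinite sequence of triples $(x_n,\mu_n,y_n)$. As in [21], an *algorithm* is any strategy for Predictor; we make no claims of computability or measurability for our algorithms. A *rule* is a function $D:\mathbf X\to[-1,1]$, and the *regret* against it is
$$R_N(D):=\sum_{n=1}^N\bigl((y_n-\mu_n)^2-(y_n-D(x_n))^2\bigr).$$
Each summand lies in $[-4,4]$. Statements such as $R_N(D)=O(N^\alpha)$ are always upper bounds.

### Benchmark classes and scales

A class $\mathcal F=\{D_\theta:\theta\in\Theta\}$ of rules is *measurable* if $\Theta$ is a non-empty Borel subset of a Polish space and $\theta\mapsto D_\theta(x)$ is Borel for each $x$. Examples are the usual parametric models, the rules in a separable RKHS, and the continuous rules on $\mathbb R^m$.

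A *scale* is a sequence $r_1,r_2,\dots$ of non-negative non-decreasing functions on $\{0,1,\dots\}$ such that for all $k$ and $t$ there is $l$ with
$$r_k(N+t)+t\le r_l(N)\quad\text{for all }N.\tag{1}$$
An algorithm *attains* the scale if for every infinite play of the algorithm and every $D\in\mathcal F$ there is $k$ such that
$$R_N(D)\le r_k(N)\quad\text{for all }N.\tag{2}$$
For instance, $r_k(N)=k(N+1)^\alpha$ expresses $R_N(D)=O(N^\alpha)$. For any non-decreasing $r\ge0$ with bounded increments, $r_k=r+k$ expresses $R_N(D)\le r(N)+O(1)$.

### Main theorems

The nodes of our trees are finite strings of signs $\pm$, identified with $\pm1$. A *martingale tree* assigns to each string $s$ an object $x_s$ and numbers
$$-1\le y_{s-}\le m_s\le y_{s+}\le1.$$
Each branch defines a play, in which the step from $s$ to $s\pm$ contributes $(x_s,m_s,y_{s\pm})$. The tree is *hard* if on every infinite branch there is a rule $D\in\mathcal F$ for which (2) fails for all $k$.

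**Theorem 1.** *For every measurable class $\mathcal F$ and every scale, the following are equivalent.*

*(a) Some algorithm attains the scale.*

*(b) For every countable $A\subseteq\mathbf X$ there are an algorithm and a function $k:\mathcal F\to\mathbb N$ such that $R_N(D)\le r_{k(D)}(N)$ for all $N$, all $D\in\mathcal F$ and all plays of this algorithm with objects in $A$.*

*(c) There is no hard martingale tree.*

In (b), $k(D)$ plays the role that the norm plays in [21]. So on countable sets every attainable rate comes from a guarantee of the same form as there. The main implication is (b)$\Rightarrow$(a), which turns unrelated algorithms for the various sets $A$ into one algorithm for $\mathbf X$. A function $k$ that works on all of $\mathbf X$ need not exist (§4).

To obtain explicit rates we use a second kind of tree. A *splitting tree* of depth $n\le\infty$ assigns to each string $s$ of length less than $n$ an object $x_s$, a centre $v_s$ and a *width* $\delta_s>0$. It is *shattered* by $\mathcal F$ if for every $\omega\in\{\pm1\}^n$ a single rule $D\in\mathcal F$ satisfies
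$$\delta_s<\omega_i\bigl(D(x_s)-v_s\bigr)<2\delta_s,\qquad s=\omega_1\dots\omega_{i-1},\tag{3}$$
for all $i$. This forces $\delta_s<1$.

An infinite splitting tree has *order* $p>0$ if, on every branch, there are infinitely many $n$ such that the first $n$ widths are all at least $n^{-1/p}$. Let $\dim\mathcal F\in[0,\infty]$ be the supremum of the orders of the infinite trees shattered by $\mathcal F$, with $\sup\emptyset=0$. Put
$$a(p):=\begin{cases}p/(p+2)&\text{if }0\le p\le2,\\ 1-1/p&\text{if }2\le p\le\infty.\end{cases}$$
We call $\mathcal F$ *interior* if there is $\eta>0$ such that $|D|\le1-\eta$ for all $D\in\mathcal F$.

**Theorem 2.** *Let $\mathcal F$ be measurable and interior. The infimum of the $\alpha\ge0$ for which some algorithm guarantees $R_N(D)=O(N^\alpha)$, on every play and for every $D\in\mathcal F$, equals $a(\dim\mathcal F)$.*

A class is *semialgebraic* if $\Theta\subseteq\mathbb R^d$, $\mathbf X\subseteq\mathbb R^m$ and the map $(\theta,x)\mapsto D_\theta(x)$ are semialgebraic. This covers any fixed network of ReLU, threshold and arithmetic gates with clipped output. Neither continuity nor bounds on weights or inputs are required.

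**Theorem 3.** *For an interior semialgebraic class exactly one of the following holds.*

1. *Some algorithm guarantees $R_N(D)=O(1)$ on every play and for every rule.*
2. *Some algorithm guarantees $R_N(D)=O(\ln N)$ in the same sense. There is $c>0$ such that every algorithm has a play and a rule with $R_N(D)\ge c\ln N$ for infinitely many $N$.*
3. *There is $c>0$ such that every algorithm has a play and a rule with $R_N(D)\ge cN$ for all $N$.*

### Universal consistency

An algorithm is *consistent for $\mathcal F$* if $\limsup_N R_N(D)/N\le0$ on every play and for every $D\in\mathcal F$.

**Theorem 4.** *For a measurable class $\mathcal F$, the following are equivalent.*

*(a) Some algorithm is consistent for $\mathcal F$.*

*(b) $\mathcal F$ shatters no infinite tree whose widths are bounded away from zero.*

*(c) For every countable $A\subseteq\mathbf X$ there is $\varphi:A\to[0,1]$ such that every rule in $\mathcal F$ agrees on $A$ with $g\circ\varphi$ for some continuous $g:[0,1]\to\mathbb R$.*

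Thus on countable sets the consistency theorem of [21], for $[0,1]$, is the only one there is, up to renaming the objects. Under translation invariance the renaming is essentially unnecessary.

**Corollary 1.** *Let $D:\mathbb R^m\to[-1,1]$ be Borel. Suppose some algorithm is consistent for the class of all translates of $D$ when the objects are confined to the unit ball. Then $D$ coincides almost everywhere with a continuous function.*

**Proof.** Let $\Delta(\theta,\theta')$ be the essential supremum of $|D(x+\theta)-D(x+\theta')|$ over $x$ in the unit ball. Draw an infinite independent uniform sample $A$ from this ball. For each pair $(\theta,\theta')$, the supremum over $x\in A$ is almost surely at least $\Delta(\theta,\theta')$. By Fubini's theorem we can fix $A$ so that this holds for almost all pairs.

Fix $z\in\mathbb R^m$ and $\epsilon>0$. By Theorem 4(c), the translates are separable in the uniform metric on $A$. Hence there is a Borel set $S\subseteq B(z,1/2)$ of positive measure such that $\Delta\le\epsilon$ almost everywhere on $S\times S$.

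The set $S\cap(S-h)$ has positive measure for all $h$ in some ball around $0$. For almost every such $h$ there is therefore $\theta\in S$ with $\Delta(\theta,\theta+h)\le\epsilon$. This gives $|D(x)-D(x+h)|\le\epsilon$ for almost all $x\in B(z,1/2)$. Averaging over $h$, we see that $D$ is within $\epsilon$ of a continuous function almost everywhere on $B(z,1/2)$. These continuous functions converge uniformly on that ball as $\epsilon\to0$, and the limits for different $z$ agree on overlaps. ∎

## 3 Implications for the statistical theory of regression

Call a random sequence of examples $(x_n,y_n)$ a *discrete process* if each example takes countably many values. Its *Bayes predictions* are
$$m_n:=\mathbb E(y_n\mid x_1,y_1,\dots,x_{n-1},y_{n-1},x_n).$$

**Corollary 2.** *A scale is attainable for a measurable class if and only if, for every discrete process, the Bayes predictions attain it almost surely. If it is not attainable, there is a single discrete process on which every algorithm fails to attain it almost surely.*

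**Proof.** For any algorithm,
$$\tfrac12\bigl((y_n-m_n)^2-(y_n-\mu_n)^2\bigr)=(y_n-m_n)(\mu_n-m_n)-\tfrac12(\mu_n-m_n)^2.$$
By Hoeffding's lemma, the exponentials of the partial sums of these terms form a supermartingale, which is almost surely bounded. So the cumulative Bayes loss almost surely exceeds that of the algorithm by at most a finite amount independent of $N$. With (1), this proves the "only if" part.

If the scale is not attainable, Theorem 1 supplies a hard tree. Move from $s$ to $s\pm$ with probabilities that make the expected label $m_s$, moving to $s+$ when the two labels coincide. The past labels then determine the current node, so the $m_s$ are the Bayes predictions. They fail on every branch. By the previous paragraph, every algorithm fails almost surely. ∎

## 4 Examples of benchmark classes

### Balls in Banach spaces

Let $\mathcal F$ be the unit ball of a Banach space of functions in which $\sup|f|\le\|f\|/2$. Let $V_N$ be its minimax regret over $N$ rounds. If a scale is attainable, then $V_N=O(r_k(N))$ for some $k$.

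Indeed, by Lemma 1 below, finitely many objects suffice to force regret $V_N-1$ in $N$ rounds. Let $A$ collect these objects for all $N$, and apply Theorem 1(b). By Baire's theorem, one bound $r_k$ holds for all rules in some set $D_0+\lambda\mathcal F\subseteq\mathcal F$ with $0<\lambda\le1/2$. Feed the algorithm the labels $D_0(x_n)+\lambda y_n$, and transform and clip its predictions accordingly. This gives $V_N-1\le\lambda^{-2}r_k(N)$.

For the RKHS of [21, Theorem 4], therefore, no prescribed rate $o(\sqrt N)$ is attainable even against fixed rules. The leading constant behaves differently. Cover the ball of a separable RKHS by countably many balls of radius $1/j$, for each $j$. Run on-line gradient descent [22] on each small ball and merge the results as in §6. This gives $R_N(D)=o(\sqrt N)$ for each $D$.

### Classes with linear minimax regret

On $\mathbb R$, the classes
$$\tfrac12\mathbf 1[x=\theta],\qquad \tfrac12\max(-1,\min(1,\theta x)),\qquad \tfrac12\mathbf 1[x\ge\theta]$$
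illustrate the three cases of Theorem 3. The second has linear minimax regret, because Reality can bisect on $\ln\theta$. But it is Lipschitz in $\theta$, uniformly in $x$, on each compact interval avoiding $0$. So the regret against fixed rules is logarithmic.

Now let an object be a pair $(S,z)$, where $S\subset[0,1]$ is finite and $z\in[0,1]$. Let
$$D_{\theta,f}(S,z):=\mathbf 1[\theta\in S]\,f(z),$$
where $\theta\in[0,1]$ and $f$ is 1-Lipschitz with $|f|\le1/2$. Only countably many $\theta$ matter on a countable set of objects. By Theorem 1, the Lipschitz exponent $1/3$ of [16] therefore carries over to this class.

Yet no algorithm guarantees $R_N(D)\le C(D)r(N)$ with $r(N)=o(N)$. Infinitely many of the rules $D_{\theta,1/2}$ would have $C(D)$ below a common bound. By repeatedly halving a set of $2^N$ of them, Reality forces regret at least $N/16$.

## 5 Some comparisons

Rakhlin and Sridharan [16] determined minimax rates in terms of sequential entropy, and the function $a(p)$ is theirs. Jia, Polyanskiy and Rakhlin [11] showed that two-sided ("gapped") shattering is suited to lower bounds for square loss. Condition (3) is a variant of theirs, and Lemmas 2 and 4 adapt arguments from these two papers. Foster, Rakhlin and Sridharan [9] studied prescribed rule-dependent bounds, and Abernethy et al. [1] related minimax regret to stochastic processes. All of these results concern a finite horizon and bounds specified in advance.

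Infinite trees and ordinal ranks were used by Bousquet et al. [7] for realizable classification. Their trees need only have their finite paths realized by the class. Lu [14] considered a fixed target and trees with realized infinite branches. He characterized sequence-independent guarantees for binary classes by countable unions of classes of finite Littlestone dimension. In [15] he gave an order-theoretic characterization of finite mistakes on every realizable sequence. These papers do not treat rates for real-valued rules. Hanneke [10] and Blanchard and Jaillet [4] take a complementary route: they allow all measurable rules and restrict the process generating the objects.

Several of our ideas come from elsewhere.

- Lemma 1 is a form of the intermediate-value argument of defensive forecasting [21, Lemma 2].
- Making Reality disclose a witness gradually is the unfolding method of descriptive set theory [12, §21].
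- The proof of (a)$\Rightarrow$(b) in Theorem 1 is a locking-sequence argument in the manner of Blum and Blum [5].
- Lemma 3 follows the covering method of Solecki [18]. It makes $\dim$ an analogue of packing dimension, whose link with binary prediction is known [3].

Separability on countable sets also appears in the theory of fragmentability [8]. Corollary 2 is akin to Shmaya's theorem on tests of forecasters [17]. Individual lower rates in statistical regression are studied in [2].

## 6 Proof of Theorem 1

We use the following property of the Aggregating Algorithm [20]. Suppose countably many algorithms are given positive weights $w_i$ with sum at most 1. Then some algorithm has, at all times and for all $i$, cumulative loss at most that of the $i$th algorithm plus $2\ln(1/w_i)$. We call this *merging*.

### Defensive forecasting

Reality *follows* a martingale tree by showing $x_s$ and then announcing $y_{s+}$ if $\mu\le m_s$, and $y_{s-}$ otherwise. This ensures
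$$(y-\mu)^2\ge(y-m_s)^2\tag{4}$$
on every round.

A *finite* martingale tree is defined on a finite binary tree in which every node has zero or two children. Each leaf defines a finite play. A set of finite plays is *open* if, for each fixed $x_1,\dots,x_N$, the corresponding set of predictions and labels is open in $[-1,1]^{2N}$.

**Lemma 1.** *Let $E$ be an open set of finite plays. Either some finite martingale tree has all its leaf plays in $E$, or some algorithm ensures that no initial segment of the play is in $E$.*

**Proof.** Call a finite play $\pi$ *lost* if there is a finite martingale tree such that $\pi$ followed by any of its leaf plays is in $E$. Elements of $E$ are lost, as the one-node tree shows. The set of lost plays is open, since each tree has finitely many leaves. If the first alternative fails, the empty play is not lost. So it suffices to show that Predictor can always move from a play that is not lost to another such play.

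Suppose $\pi$ is not lost and $x$ is shown. Let $W_+$ be the set of $\mu$ such that $\pi$ followed by $(x,\mu,y)$ is lost for some $y\ge\mu$. Define $W_-$ in the same way with $y\le\mu$.

Both sets are open in $[-1,1]$: when $\mu$ is perturbed to $\mu'$, replace $y$ by $\max(y,\mu')$ or $\min(y,\mu')$, respectively. They are disjoint, since a common point would provide the root of a tree showing that $\pi$ is lost. If they covered $[-1,1]$, we would have $-1\in W_+$ and $1\in W_-$, contradicting connectedness. Predictor chooses $\mu\notin W_+\cup W_-$. ∎

### Promises

Every non-empty Borel subset of a Polish space is a Borel image of $[0,1]$, so we may take $\Theta=[0,1]$.

Let $x$ be an object and $I$ a closed interval with rational endpoints. By Suslin's representation [12, Theorem 25.7], there are closed sets $C(x,I,u)\subseteq[0,1]$, indexed by finite strings $u$ of natural numbers and decreasing as $u$ is extended, such that
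$$\{\theta:D_\theta(x)\in I\}=\bigcup_{z\in\mathbb N^{\mathbb N}}\ \bigcap_{j\ge0}C(x,I,z_1\dots z_j).\tag{5}$$

A *promise* is a finite, possibly empty, set $q$ of triples $(x,I,u)$ whose sets $C(x,I,u)$ have a common point. A promise $q'$ *refines* $q$ if, for each $(x,I,u)\in q$, it contains some $(x,I,u')$ with $u'$ a proper extension of $u$. Compactness and (5) give the following fact.

$(*)$ *If each of the promises $q_1,q_2,\dots$ is refined by the next, there is $D\in\mathcal F$ such that $D(x)\in I$ for every triple $(x,I,u)$ occurring in any of them.*

A promise *certifies* a play of length $N$ *at level $k$* if it contains triples $(x_n,I_n,u_n)$, $n\le N$, such that
$$\sum_{n=1}^N\Bigl((y_n-\mu_n)^2-\max_{v\in I_n}(y_n-v)^2\Bigr)>r_k(N).$$
For a set $Q$ of promises, let $E(q,k,Q)$ be the set of finite plays certified at level $k$ by some refinement of $q$ that belongs to $Q$. This set is open and does not contain the empty play.

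Let $Q'$ be the set of $q\in Q$ such that, for every $k$, some finite martingale tree has all its leaf plays in $E(q,k,Q)$. Start from the set $Q_0$ of all promises, put $Q_{\xi+1}:=Q_\xi'$, and take intersections at limit ordinals. This decreasing sequence stabilizes at a set $Q_\infty=Q_\infty'$.

### Proof proper

**(c)$\Rightarrow$(a).** We first show that $Q_\infty=\emptyset$. Otherwise we build a hard tree in stages, starting from a root that carries any promise in $Q_\infty$.

At stage $j$, consider a current leaf of depth $t$ carrying $q\in Q_\infty$. By (1), choose $k$ such that
$$r_k(N)\ge r_j(t+N)+4t\quad\text{for all }N.\tag{6}$$
Attach to the leaf a finite tree whose leaf plays lie in $E(q,k,Q_\infty)$. Give each new leaf a refinement of $q$ in $Q_\infty$ that certifies its play at level $k$.

Every stage extends every path, so the result is an infinite martingale tree. On any branch, take the rule $D$ given by $(*)$. If stage $j$ begins after $t$ rounds and lasts $N$ rounds, then
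$$R_{t+N}(D)>-4t+r_k(N)\ge r_j(t+N).$$
This holds for every $j$, so the tree is hard, contrary to (c).

Hence every promise $q$ has a *rank*, the ordinal $\xi(q)$ such that $q\in Q_{\xi(q)}\setminus Q_{\xi(q)+1}$. By Lemma 1, there are a level $k(q)$ and an algorithm $\sigma_q$ that avoids $E(q,k(q),Q_{\xi(q)})$.

An *expert* is specified by $t\ge0$ and a finite set of triples $(i,I,u)$ with $1\le i\le t$. It predicts $0$ for $t$ rounds and then forms the set $q$ of the triples $(x_i,I,u)$. If $q$ is a promise, it runs $\sigma_q$ from round $t+1$ on. Otherwise it continues to predict $0$. There are countably many experts, and we merge them.

Fix an infinite play and a rule $D=D_\theta$. For each pair $(x,I)$ with $D(x)\in I$, fix a sequence $z(x,I)$ witnessing that $\theta$ belongs to the right-hand side of (5). Call a finite set of triples $(x,I,u)$ *faithful* if, in each triple, $x$ occurs in the play, $D(x)\in I$, and $u$ is an initial segment of $z(x,I)$. Faithful sets are promises, since $\theta$ is a common point.

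Choose a faithful $q$ of least rank, and an expert that forms $q$ at some time $t$. We claim that its regret against $D$ over rounds $t+1,\dots,t+N$ never exceeds $r_{k(q)}(N)$.

Suppose it does. Lengthen each string in $q$ along its witness. Add triples $(x_n,I_n,\emptyset)$, $t<n\le t+N$, with sufficiently short intervals $I_n\ni D(x_n)$. We obtain a faithful refinement $q'$ that certifies the play of $\sigma_q$ at level $k(q)$. By minimality of the rank, $q'\in Q_{\xi(q)}$. So the play of $\sigma_q$ has entered the set that $\sigma_q$ avoids, which is impossible.

If this expert has weight $w$, the merged algorithm therefore satisfies
$$R_N(D)\le r_{k(q)}(N)+4t+2\ln(1/w)\quad\text{for all }N.$$
By (1), it attains the scale.

**(a)$\Rightarrow$(b).** Let $\sigma$ attain the scale. A *history* is a finite sequence of examples with objects in $A$ and rational labels; there are countably many histories. For each $D\in\mathcal F$ there are a history $h$ and a level $k$ with the following property. Whenever $h$ is extended by $N$ further such examples, the regret of $\sigma$ against $D$ on the new examples is at most $r_k(N)$. Otherwise we could concatenate violating extensions, choosing the level of the $j$th one by (6), and obtain a play on which $\sigma$ violates every $r_j$.

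For each $h$, consider the algorithm that behaves as $\sigma$ does after $h$, with the $n$th new label replaced by a rational in $[-1,1]$ within $2^{-n}$ of it. The regret on one round equals $2y(D(x)-\mu)+\mu^2-D(x)^2$. So for the given predictions, rounding changes the total regret by at most 4. Merging these algorithms and using (1) gives (b).

**(b)$\Rightarrow$(c).** A hard tree uses only a countable set $A$ of objects. By (4), Reality defeats the algorithm that (b) provides for $A$ by following the tree. ∎

## 7 Proof of Theorem 2

### Playing on a shattered tree

**Lemma 2.** *Suppose $\mathcal F$ shatters an infinite tree and all its rules satisfy $|D|\le1-\eta$, where $\eta\ge0$. Fix an algorithm. Below, $\delta_1,\delta_2,\dots$ are the widths along the branch in question.*

*(i) There are a branch, a play and a rule such that $R_n(D)\ge\sum_{i\le n}\delta_i(\delta_i+2\eta)$ for all $n$.*

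*(ii) If $\eta>0$, there are a branch, a play, a rule and times $N_1<N_2<\cdots$ such that $N_n\le\sum_{i\le n}\delta_i^{-2}$ and $R_{N_n}(D)\ge n\eta^2/20$ for all $n$.*

**Proof.** Consider a node $(x,v,\delta)$. We choose labels and a child so that the regret is large against every rule satisfying (3) for that child. A rule realizing the resulting branch then has the required properties.

(i) Show $x$ once. If $\mu\le v$, announce $y=1$ and take the child $+$. The regret is at least
$$(1-v)^2-(1-D(x))^2=(D(x)-v)(2-v-D(x))\ge\delta(\delta+2\eta).$$
The other case is symmetric.

(ii) If $\delta>\eta/8$, act as in (i) and gain at least $\eta^2/4$ in one round. Otherwise show $x$ for $m:=\lfloor\eta^2/(64\delta^2)\rfloor$ rounds. Then $\eta/12\le\delta\sqrt m\le\eta/8$.

Use the labels $v+\eta\zeta_i$, where the $\zeta_i$ are independent random signs. These labels lie in $[-1,1]$, since $|v|<1-\eta$. Take the child given by the sign of $S:=\sum_i\zeta_i$, with ties resolved as $+$.

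The algorithm's expected loss is at least $m\eta^2$. Every rule compatible with the chosen child has loss at most $m\eta^2-2\eta\delta|S|+4m\delta^2$. Since $\mathbb E|S|\ge\sqrt{m/3}$, the expected difference is at least
$$\delta\sqrt m\,\bigl(2\eta/\sqrt3-4\delta\sqrt m\bigr)\ge\eta^2/20.$$
Some choice of signs achieves this. ∎

### From finite trees to infinite trees

**Lemma 3.** *Let $\mathcal F$ be measurable and $A$ countable. Let $\mathcal T_1,\mathcal T_2,\dots$ be families of finite splitting trees of positive depth with objects in $A$. Call a class* small *if, for some $K$, it shatters no tree in $\mathcal T_K$.*

*If $\mathcal F$ is not a countable union of small classes, it shatters an infinite tree built by repeatedly attaching a member of some $\mathcal T_K$ to each current leaf. The index $K$ may be prescribed arbitrarily in terms of the path to that leaf.*

**Proof.** Give $\Theta$ a Polish topology in which the countably many maps $\theta\mapsto D_\theta(x)$, $x\in A$, are continuous [12, §13]. Fix a complete metric and a countable base. We identify sets of parameters with their classes.

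Delete all basic open sets that are countable unions of small sets. The remainder $P$ is closed and non-empty. No non-empty relatively open $U\subseteq P$ is small, since otherwise a basic open set meeting $P$ would have been deleted.

Such a $U$ therefore shatters a tree from any prescribed $\mathcal T_K$. The inequalities (3) are strict. So for each leaf they hold, along the path to it, throughout some non-empty relatively open $U'\subseteq P$ with $\overline{U'}\subseteq U$. Start with $U=P$ and repeat the construction inside each $U'$, making the diameters tend to zero. By completeness, each infinite branch is realized by a parameter. ∎

### Uniform bounds

**Lemma 4.** *Let $0<p<\infty$. Suppose that, for each $h>0$, every tree with objects in $A$ and widths at least $h$ that is shattered by $\mathcal G$ has depth at most $Kh^{-p}$. Then for each $\alpha>a(p)$ there are a constant $C$ and an algorithm such that $R_N(D)\le CN^\alpha$ for all $N$, all $D\in\mathcal G$ and all plays with objects in $A$.*

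**Proof.** Fix a horizon $N\ge2$. Consider families of functions $g$ of finite object sequences with the following property. For all $D\in\mathcal G$ and $x_1,\dots,x_N\in A$, some member satisfies $|g(x_1,\dots,x_n)-D(x_n)|\le\epsilon$ for all $n\le N$. Let $H(\epsilon)$ be the logarithm of the least size of such a family. It bounds the sequential $\ell_\infty$ entropy of $\mathcal G$.

By [16] (Lemma 4 and the subsequent chaining bound), the minimax regret over $N$ rounds is at most an absolute constant times
$$H(\gamma)+\rho N+\sqrt N\int_\rho^\gamma\sqrt{H(\epsilon)}\,d\epsilon,\qquad 0<\rho<\gamma\le1.\tag{7}$$

We bound $H$ by Littlestone's method [13]; compare [11]. Round the values of all rules to the nearest multiple of $h\le1$, which leaves at most $5/h$ possible values. For a non-empty set $\mathcal V$ of rounded rules, let $d(\mathcal V)$ be the largest depth of a complete binary tree such that:

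- each internal node carries an object;
- its two edges carry values at least $4h$ apart;
- every branch is realized exactly by a member of $\mathcal V$.

If the two values at a node differ by $b\ge4h$, the original rules are at distance between $3b/8$ and $5b/8$ from their midpoint. So they satisfy (3) with width $b/3\ge h$. Hence $d(\mathcal V)\le Kh^{-p}$.

Start with the set $\mathcal V$ of all rounded rules. Given an object, partition $\mathcal V$ by the value there, and guess the value whose part has the largest $d$. If the rounded value of $D$ differs from the guess by at least $4h$, make a *correction*: output that value instead and replace $\mathcal V$ by its part. This lowers $d$, because two parts with values so far apart cannot both have dimension $d(\mathcal V)$.

There are thus at most $Kh^{-p}$ corrections. Their times and values determine a function $g$ with error less than $4h$. Consequently,
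$$H(4h)\le Kh^{-p}\ln(1+5N/h).$$

For $p<2$ take $\gamma=N^{-1/(p+2)}$ and $\rho=1/N$. For $p\ge2$ take $\gamma=1$ and $\rho=N^{-1/p}$. In both cases (7) is $O(N^{a(p)}\ln^{3/2}N)$.

A guarantee at time $N$ also holds at earlier times, because Reality could continue with the labels $D(x_n)$ and the regret would not decrease. Restarting on blocks of doubling length completes the proof. ∎

### Proof proper

Let $0<p<\dim\mathcal F$, so that $\mathcal F$ shatters a tree of order $p$. Fix any algorithm. Lemma 2(i) gives a play and a rule with $R_n(D)\ge2\eta n^{1-1/p}$ infinitely often. In Lemma 2(ii) we have $N_n\le n^{1+2/p}$ infinitely often, and for these $n$
$$R_{N_n}(D)\ge(\eta^2/20)\,N_n^{p/(p+2)}.$$
So no exponent below $a(p)$ is attainable.

Now let $\dim\mathcal F<p<\infty$, and let $A$ be countable. Let $\mathcal T_K$ consist of the finite trees with objects in $A$ whose depth $n$ and least width $\epsilon<1$ satisfy $n\ge K\epsilon^{-p}$. Suppose $\mathcal F$ is not a countable union of small classes. Apply Lemma 3, prescribing at each leaf some $K\ge\epsilon_0^{-p}$, where $\epsilon_0$ is the least width on the path to it ($\epsilon_0=1$ at the root).

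The attached tree then has depth at least $\max(\epsilon_0^{-p},\epsilon^{-p})$. If $n'$ is the total depth at its leaves, the first $n'$ widths are all at least $(n')^{-1/p}$. The infinite tree thus has order $p$, a contradiction.

So $\mathcal F$ is a countable union of classes to which Lemma 4 applies. Merging their algorithms gives Theorem 1(b) for the scale $k(N+1)^\alpha$, for any $\alpha>a(p)$. By Theorem 1 this scale is attainable on $\mathbf X$. The theorem follows from the continuity of $a$ and the trivial bound $R_N(D)\le4N$. ∎

## 8 Proof of Theorem 3

We use the following standard facts [6, Chapter 2].

- Sets and functions defined by first-order formulas from semialgebraic ones are semialgebraic.
- A semialgebraic set is a finite union of sets semialgebraically homeomorphic to open cubes.
- A semialgebraic subset of $\mathbb R^d$ with empty interior has closure of dimension less than $d$.
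- A semialgebraic function on an open cube is continuous off a set of lower dimension.
- A semialgebraic function of $t>0$ that tends to $0$ as $t\to0$ is $O(t^\beta)$ near $0$ for some $\beta>0$.

If $\mathcal F$ shatters an infinite tree with widths bounded away from zero, Lemma 2(i) gives case 3. Assume from now on that it does not.

Fix a countable set $A$. Call a class *polynomial* if its $\epsilon$-covering numbers in the uniform metric on $A$ are bounded by a polynomial in $1/\epsilon$. Put $V_x:=\{D(x):D\in\mathcal F\}$.

*Claim. $\mathcal F$ is a countable union of polynomial classes. If every $V_x$ is finite, $\mathcal F$ has only countably many restrictions to $A$.*

We use induction on the dimension $d$ of $\Theta$. The case $d=0$ is trivial. After decomposing and reparametrizing, we may assume $\Theta=(0,1)^d$.

Let $Z_x$ be the closure in $\Theta$ of the set of discontinuities of $\theta\mapsto D_\theta(x)$. Define the semialgebraic function
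$$\Omega(\theta,t):=\sup\bigl\{|D_{\theta'}(x)-D_{\theta''}(x)|:\ x\in\mathbf X,\ \ \theta',\theta''\in\Theta\setminus Z_x,\ \ |\theta'-\theta|\le t,\ |\theta''-\theta|\le t\bigr\}.$$
Let $Z$ be the closure in $\Theta$ of $\{\theta:\Omega(\theta,0+)>0\}$.

Suppose $Z$ has dimension $d$. Then $\Omega(\cdot,0+)>\epsilon$ on some open ball, for some $\epsilon>0$. Each open ball inside it contains two continuity points of some map $\theta\mapsto D_\theta(x)$ at which the values differ by $b>\epsilon$. It therefore contains two closed balls on which (3) holds, with opposite signs and width $b/3$. Iterating and using compactness, we obtain an infinite shattered tree with widths above $\epsilon/3$. This was excluded, so $\dim Z<d$.

The induction hypothesis takes care of $Z$ and of the countably many sets $Z_x$, $x\in A$. For each remaining $\theta$ there is an integer $j$ such that $\Omega(\theta,t)\le jt^{1/j}$ for all $t>0$. Two remaining parameters with the same $j$ satisfy
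$$\sup_{x\in A}|D_\theta(x)-D_{\theta'}(x)|\le j|\theta-\theta'|^{1/j}.$$
So each $j$ contributes a polynomial class.

Suppose now that every $V_x$ is finite, and let $B$ be an open ball in $\Theta\setminus Z$. The restriction of $\theta\mapsto D_\theta(x)$ to the dense set $B\setminus Z_x$ has zero oscillation at every point of $B$. It extends continuously to $B$ with values in $V_x$, and so it is constant. Thus all remaining parameters in $B$ have the same restriction to $A$. Countably many such balls cover $\Theta\setminus Z$, which proves the claim.

If every $V_x$ is finite, merge the countably many restrictions to $A$. Theorem 1 with $r_k=k$ then gives case 1.

Otherwise, for each polynomial class take a $(1/n)$-net of polynomial size for every $n$. Merge the elements of these nets, spreading weight $1/(n(n+1))$ uniformly over the $n$th net. Using $n=N$ at time $N$ shows that the regret is $O(\ln N)$ uniformly over the class. Merging again and applying Theorem 1 gives the upper bound in case 2.

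For the lower bound, an infinite semialgebraic set $V_x$ contains an interval. Build a tree that uses only $x$, starting from the middle of this interval with a small width. Give a node with centre $v$ and width $\delta$ children with centres $v\pm3\delta/2$ and width $\delta/8$. On each branch the centres converge, and the limit is within $3\delta/14$ of the centre of the chosen child. So the tree is shattered. Lemma 2(ii) gives regret at least $n\eta^2/20$ at times $N_n=O(64^n)$, which completes case 2. The three cases are clearly exclusive. ∎

## 9 Proof of Theorem 4

Lemma 2(i) with $\eta=0$ shows that (a) implies (b).

Assume (b), and fix a countable $A$ and $\epsilon>0$. Apply Lemma 3 with every $\mathcal T_K$ equal to the family of trees of depth one and width at least $\epsilon$. It shows that $\mathcal F$ is a countable union of small classes. A small class has uniform diameter at most $3\epsilon$ on $A$. Hence $\mathcal F$ contains a sequence $D_1,D_2,\dots$ that is dense in the uniform metric on $A$.

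Put $\psi(x):=(D_1(x),D_2(x),\dots)\in[-1,1]^{\mathbb N}$. If a sequence of the $D_i$ converges uniformly on $A$ to $D$, the corresponding coordinate functions converge uniformly on the closure of $\psi(A)$. By Tietze's theorem, $D=G\circ\psi$ on $A$ for a continuous $G$ on the cube. Take a continuous surjection $\tau:[0,1]\to[-1,1]^{\mathbb N}$ and choose $\varphi$ with $\tau\circ\varphi=\psi$. Then (c) holds with $g=G\circ\tau$.

Assume (c). On a countable set $A$, merge the rules $g\circ\varphi$, where $g$ ranges over a countable dense set of continuous functions $[0,1]\to[-1,1]$. This gives Theorem 1(b) for the scale $r_k(N)=N/j+k$, for every $j$. Theorem 1 yields one algorithm on $\mathbf X$ for each $j$, and merging them proves (a). ∎

## 10 The algorithm

The upper bounds in all four theorems come from the following procedure, with one further merging step for Theorem 4.

> **Parameters:** the strategies $\sigma_q$ of §6, and positive weights $w_e$ with sum 1 on the experts $e$ of §6.
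>
> FOR $n=1,2,\dots$:
>
> - Receive $x_n$ and compute each expert's prediction $\mu^e$.
> - Output $\displaystyle\mu_n:=\frac12\ln\frac{\sum_e w_e\exp(-(1-\mu^e)^2/2)}{\sum_e w_e\exp(-(1+\mu^e)^2/2)}$.
> - Receive $y_n$ and multiply each $w_e$ by $\exp(-(y_n-\mu^e)^2/2)$.

The class and the scale enter only through the strategies $\sigma_q$. These are defined by transfinite recursion, and we leave open for which classes they can be computed efficiently.
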